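\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\DLap}{\mathsf{DLap}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}

\title{Private $L_2$-Heavy Hitters on Sliding Windows with\\ a Tail Guarantee, Optimal Space and Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service that publishes its currently popular items has to forget old data, protect individual records and work in little memory. Blocki, Lee, Mukherjee and Zhou showed that all three are possible for the $\alpha$-heavy hitters, in the $L_2$ sense, of the last $W$ updates of a stream of length $m$. Their algorithm is $(\eps,\delta)$-differentially private, uses $O(\alpha^{-6}\eps^{-4}\log^7 m)$ bits, and needs $\eps=\Omega(\log m/(\alpha^3\sqrt W))$.

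We give a purely $\eps$-differentially private algorithm with the same accuracy and the same polynomially small failure probability. It uses $O(\alpha^{-2}\log^2m)$ bits and $O(\log m)$ amortized time per update, and needs only $\eps=\Omega(\log m/(\alpha\sqrt W))$. The space is optimal even for non-private algorithms, and the range of $\eps$ is optimal even for algorithms with unlimited memory. Thus there is no trade-off between the two.

The algorithm also has a stronger form of accuracy. With $O(k\log^2m)$ bits it estimates every frequency in the window to within $\|f_{\mathrm{tail}(k)}\|_2/\sqrt k+\|f_{\mathrm{head}(k)}\|_1/k+O(\log m/\eps)$. Under continual release it identifies the heavy hitters of all windows at all times, with the same optimal space and range of $\eps$.
\end{abstract}

\section{Introduction}
Lists of trending queries, common passwords and busy network addresses are computed from personal data, and they are useful only while that data is fresh. Differential privacy limits what such a list can reveal about any one record.

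\begin{definition}[Differential privacy \cite{DMNS06}]
Two streams of equal length are \emph{neighbors} if they differ in one update. An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(u)\in E]\le e^\eps\Pr[\mathcal A(u')\in E]+\delta$ for all neighbors $u,u'$ and all events $E$. When $\delta=0$ we call it $\eps$-DP, or \emph{purely} private.
\end{definition}

\paragraph{The sliding window model.}
Items $u_1,u_2,\ldots\in[n]$ arrive one at a time. The stream is fixed in advance, and the algorithm knows only an upper bound $m\ge n$ on its length. At time $t$, the window of length $W\le t$ is the interval $[t-W+1,t]$, and $f_i$ is the number of occurrences of $i$ in it. Item $i$ is a \emph{heavy hitter} if $f_i\ge\alpha L_2(f)$, where $L_2(f)=\|f\|_2\ge\sqrt W$.

Blocki, Lee, Mukherjee and Zhou \cite{BLMZ23} gave the first private algorithm for this problem. Compared with non-private algorithms, theirs pays polynomial factors in $1/\alpha$, $1/\eps$ and $\log m$. It also needs the threshold $\alpha\sqrt W$ to exceed the usual noise level $\log m/\eps$ by a factor of $\alpha^{-2}$. We show that a single algorithm avoids all of these costs.

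\subsection{Our Contributions}
Throughout, $c\ge1$ is an arbitrary constant, $C$ is a sufficiently large constant depending on $c$, and $\eps\in(0,1]$.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there is a one-pass algorithm that receives $W$ after the stream and outputs a list $\calL$ with estimates $\widetilde f_i$ for $i\in\calL$.
\begin{enumerate}
\item (Privacy) The algorithm is $\eps$-DP.
\end{enumerate}
If $\eps\ge\frac{C\log m}{\alpha L_2(f)}$, and in particular if $\eps\ge\frac{C\log m}{\alpha\sqrt W}$, then the following hold with probability at least $1-m^{-c}$.
\begin{enumerate}
\setcounter{enumi}{1}
\item (Heavy hitters) $\calL$ contains every $i$ with $f_i\ge\alpha L_2(f)$ and no $i$ with $f_i\le\frac\alpha2L_2(f)$.
\item (Accuracy) $|\widetilde f_i-f_i|\le\frac\alpha4L_2(f)$ for all $i\in\calL$.
\item (Complexity) The algorithm uses $O(\alpha^{-2}\log^2m)$ bits and $O(\log m)$ amortized operations per update. Initialization and reporting take $O(\alpha^{-2}\log m)$ operations.
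\end{enumerate}
\end{theorem}

Both the space and the range of $\eps$ are optimal up to constant factors; see Table~\ref{tab} and Section~\ref{sec:lower}.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
&Privacy&Least $\eps\sqrt W$&Bits&Update time\\\hline
\cite{BLMZ23}, main theorem&$(\eps,m^{-c})$&$\alpha^{-3}\log m$&$\alpha^{-6}\eps^{-4}\log^7m$&$\alpha^{-3}\eps^{-4}\log^4m$\\
Theorem~\ref{thm:main}&$(\eps,0)$&$\alpha^{-1}\log m$&$\alpha^{-2}\log^2m$&$\log m$\\
Lower bounds&$(\eps,m^{-c})$&$\alpha^{-1}\log m$&$\alpha^{-2}\log^2m$&\\\hline
\end{tabular}
\caption{Bounds up to constant factors, for failure probability $m^{-c}$. In the bounds of \cite{BLMZ23} we read the parameter $\eta$ as $\eps$, following the space analysis there.}\label{tab}
\end{table}

Theorem~\ref{thm:main} follows from a guarantee that adapts to skew. Let $f_{\mathrm{head}(k)}$ consist of the $k$ largest entries of $f$, let $f_{\mathrm{tail}(k)}$ consist of the others, and put
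\[
T_k(f)=\frac{\|f_{\mathrm{tail}(k)}\|_2}{\sqrt k},\qquad H_k(f)=\frac{\|f_{\mathrm{head}(k)}\|_1}{k}.
\]

\begin{theorem}[Tail guarantee]\label{thm:tail}
For every integer $1\le k\le m^2$ there is a one-pass $\eps$-DP algorithm that receives $W$ after the stream and outputs a vector $\widetilde f$ with $O(k\log m)$ nonzero entries. With probability at least $1-m^{-c}$,
\[
\|\widetilde f-f\|_\infty\le T_k(f)+H_k(f)+O\!\left(\frac{\log m}{\eps}\right),
\]
and the algorithm uses $O(k\log^2m)$ bits, $O(\log m)$ amortized operations per update, and $O(k\log m)$ operations to initialize and to report.
\end{theorem}

For every $p\in[1,2]$ at once, $T_k(f)+H_k(f)\le2k^{-1/p}\|f\|_p$. Hence $O(\alpha^{-p}\log^2m)$ bits suffice for error $\alpha\|f\|_p+O(\log m/\eps)$. On a Zipfian window with $f_i\propto1/i$, the two terms add up to $O(\|f\|_2\log k/k)$, whereas an $L_2$ guarantee gives only $\|f\|_2/\sqrt k$. Some dependence on the head is unavoidable, since a window over two items has no tail and still cannot be counted with small additive error in small space \cite{DGIM02}. The head term can, however, be exchanged for a relative error, and this holds under continual release.

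\begin{theorem}[Continual release]\label{thm:cont}
For every integer $1\le k\le m^2$ and every $\gamma\in(0,1/2]$ there is an algorithm that maintains a public summary such that the whole sequence of summaries is $\eps$-DP. With probability at least $1-m^{-c}$, for all times, all window lengths and all items $i$, the summary gives an estimate with
\[
(1-\gamma)f_i-T_k(f)-O\!\left(\frac{\log m}{\gamma\eps}\right)\le\widehat f_i\le f_i,
\]
and the algorithm uses $O(\gamma^{-1}k\log^2m)$ bits and $O(\log m)$ amortized operations per update. If $H_k(f)$ is also subtracted on the left, then $O(k\log^2m)$ bits suffice.
\end{theorem}

As a consequence, part 2 of Theorem~\ref{thm:main} can be achieved for all windows at all times, with the same space and range of $\eps$. So can part 3 if $\eps\ge C\log m/(\alpha^2\sqrt W)$, which is still a wider range than \cite{BLMZ23} obtain for a single release (Corollary~\ref{cor:cont}). We do not claim that this last range, or the update time, is optimal, and we have not optimized constants.

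Privacy always holds, while the resource bounds hold with high probability. Stopping the algorithm when it exceeds them makes them unconditional, at the price of $\delta=O(m^{-c})$.

\subsection{Related Work}
\paragraph{Private heavy hitters on windows.}
The closest work is \cite{BLMZ23}, which runs very accurate subroutines and bounds their smooth sensitivity. A variant there, based on advanced composition, uses $O(\alpha^{-4}\eps^{-3}\log^8m)$ bits. For continual release that paper gives a purely private algorithm whose space grows as $\sqrt W$. Earlier, Upadhyay \cite{Upa19} and Huang, Qiu, Yi and Cormode \cite{HQYC21} studied private $L_1$-heavy hitters and frequency estimation on windows. General transformations \cite{BGMZ23,Tet22} make an approximation algorithm private by increasing its accuracy, so their space grows with $1/\eps$.

\paragraph{Private sketches and continual release.}
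Adding noise to the cells of a linear sketch is well understood for a single release \cite{MMNW11,PT22,ZQR+22}. Epasto et al.\ \cite{EMM+23} release a CountSketch of an insertion-only stream continually, with additive error about $\log^{3.5}m$ for constant parameters. They extend their results on sums, distinct elements and moments to windows. The recent framework of Gogate, Tomashevsky and Zhou \cite{GTZ26} covers monotone scalar statistics, which window frequencies are not.

\paragraph{Non-private algorithms.}
The plan of detecting an item with a sketch and then counting its later occurrences comes from \cite{BGO14,BGL+18}. The second of these papers also proves an $\Omega(\alpha^{-2}\log^2m)$ lower bound and, following \cite{JST11}, uses tail guarantees to handle $p<2$. Feng, Swartworth and Woodruff \cite{FSW25} achieve $O(\alpha^{-2}\log^2m\,(\log\frac1\alpha+\log\log m))$ bits for one window with constant success probability. Amplifying to high probability by repetition costs another factor of $\log m$, so Theorem~\ref{thm:main} improves on their bound even if privacy is ignored.

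\subsection{Overview of Our Techniques}
Let $\tau=\Theta(\log m/\eps)$ and $\tau_j=2^j\tau$. At each \emph{scale} $j$, the algorithm publishes a \emph{mark} for an item about once every $\tau_j$ occurrences, after it has discovered that the item is frequent. It remembers the last $O(k)$ marks of each scale, much as in non-private window counting \cite{GT02}. Since the marks are public, the numbers of occurrences since given marks are linear queries of constant total sensitivity. The difficulty is to discover frequent items privately, early, and in little space.

\paragraph{Blocks that pay for their own noise.}
We cut the stream into blocks by a private partition, a tool from \cite{DNRR15} that is also used in \cite{EMM+23}. Every completed block has $T_k\ge\tau$. We then publish a CountSketch of each block with noise of order $\tau$ in each cell. Over $q$ blocks the noise grows as $\sqrt q$. So does the lower bound on $T_k$, because $T_k^2$ is superadditive. No binary tree of noise is needed.

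\paragraph{One sketch for all scales.}
A high-probability CountSketch already takes $k\log^2m$ bits, so we cannot keep one per scale. We keep one cumulative sketch, and each scale records with $O(1)$ bits per cell how far that cell has moved, in units proportional to $\tau_j$. Sharing and rounding sketches on windows appear in other forms in \cite{BGL+18,FSW25}. Here rounding is applied to public values, so it does not affect privacy. It is never applied to an already rounded value, so its errors do not accumulate.

\paragraph{Discovery inside a block.}
An item may occur far more than $\tau$ times before its block ends. Monitoring each of the $\log m$ rows by its own threshold test would cost error $\log^2m/\eps$. We instead test the sum over the rows, give each cell a fixed random offset, and \emph{retire} a cell once it has contributed to a positive answer. Shifting the offsets pays for all negative answers, and retirement bounds the total cost of the positive ones. Retirement adapts the individual charging of Kaplan, Mansour and Stemmer \cite{KMS21} (see also \cite{CL23}). Cohen et al.\ \cite{CLN+22} applied that idea to CountSketch buckets to protect the randomness of the sketch. We use it to protect the data, with pure privacy for every choice of hash functions.

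\paragraph{Choosing what to test.}
Testing the arriving item would reveal it, and testing all items is too slow. We hash the universe into a tree of depth two and search it from the top, in the spirit of \cite{CM05}. The $\tau$ children of a node are tested once per $\Theta(\tau)$ arrivals under that node. This makes the schedule of tests public and its amortized cost logarithmic.

\subsection{Paper Organization}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:alg} proves Theorems~\ref{thm:main} and~\ref{thm:tail}, and Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app:cont} treats continual release.

\section{Preliminaries}\label{sec:prelim}
We assume that $m$ exceeds a constant. Set $\lambda=100/\eps$, and let $R=\Theta(\log m)$ be an odd integer with a sufficiently large constant. ``With high probability'' means with failure probability $m^{-c'}$, where $c'$ can be made as large as we like by increasing this constant. We use union bounds over polynomially many such events freely.

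Words have $\Theta(\log m)$ bits. We charge one operation for word arithmetic, including arithmetic in a binary field, and for a draw from a Bernoulli, geometric or (truncated) discrete Laplace distribution. A $q$-wise independent hash function whose range has size a power of two is stored as a polynomial, in $O(q)$ words, and is evaluated in $O(q)$ operations.

For an interval $I$ of times, $f(I)$ is its frequency vector. For $\xi>0$ put
\[
\Phi_\xi(I)=\sum_i\min\{f_i(I)^2/\xi^2,\,1\}.
\]

\begin{fact}\label{fact:tail}
Let $x,y$ be nonnegative vectors.
\begin{enumerate}
\item $\|x+y\|_2^2\ge\|x\|_2^2+\|y\|_2^2$ and $T_k(x+y)^2\ge T_k(x)^2+T_k(y)^2$.
\item $T_k(x)\le k^{-1/p}\|x\|_p$ for $0<p\le2$, and $H_k(x)\le k^{-1/p}\|x\|_p$ for $p\ge1$.
\item For $k'=4096k$ we have $T_{k'}(x)\le T_k(x)/64$ and $T_{k'}(x)+H_{k'}(x)\le(T_k(x)+H_k(x))/32$.
\item If $\Phi_\xi(I)\ge2k$, then $T_k(f(I))\ge\xi$.
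\end{enumerate}
\end{fact}
\begin{proof}
For (1), use $(a+b)^2\ge a^2+b^2$ on all coordinates, or on those outside the head of $x+y$. For (2), every tail entry is at most $k^{-1/p}\|x\|_p$, and the bound on $H_k$ is H\"older's inequality. For (3), Cauchy--Schwarz gives $k'H_{k'}\le kH_k+\sqrt{k'k}\,T_k$. For (4), deleting $k$ coordinates lowers $\Phi_\xi$ by at most $k$.
\end{proof}

\subsection{Differential Privacy}
The distribution $\DLap(b)$, with \emph{noise scale} $b\ge1$, gives each integer $y$ probability proportional to $e^{-|y|/b}$. Its variance is at most $2b^2$, and it exceeds $Rb$ in absolute value with probability at most $2e^{-R}$. Shifting independent copies by an integer vector $v$ changes probabilities by a factor of at most $e^{\|v\|_1/b}$. So adding them to an integer vector of $L_1$ sensitivity $s$ is $(s/b)$-DP. We also use post-processing and basic composition: if each stage of an algorithm uses fresh noise and is $\eps_i$-DP for every fixed output of the earlier stages, then the algorithm is $(\sum_i\eps_i)$-DP \cite{DR14}.

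\begin{definition}[Private partition, cf.\ \cite{DNRR15}]
Let $g(I)$ depend only on the updates in $I$ and change by at most $2$ when one of them is replaced. A \emph{private partition} of a time interval, with statistic $g$, threshold $K$ and noise scale $b$, splits the interval into pieces as follows. When a piece starts at time $a$, draw $\theta\sim\DLap(b)$. At each time $t\ge a$ draw $\nu_t\sim\DLap(b)$. If $g([a,t])+\nu_t\ge K+\theta$, \emph{close} the piece at $t$ and start the next one at $t+1$.
\end{definition}

\begin{lemma}\label{lem:part}
The closing times are $(6/b)$-DP. If all noise values are at most $Rb$ in absolute value, then $g([a,t])\ge K-2Rb$ when the piece closes at $t$, and $g([a,t])<K+2Rb$ when it does not.
\end{lemma}
\begin{proof}
The probability of a partition is a product with one factor per piece. Only the factor for the piece containing the replaced update can change. Take noise that produces this piece on one stream. Raising $\theta$ by $2$, and the closing $\nu_t$ (if there is one) by $4$, gives noise that produces it on the other stream. The second claim is immediate.
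\end{proof}

When $g$ counts the updates that belong to a fixed set of items, we call the partition a \emph{counter}, and say that it \emph{fires} when a piece closes.

\subsection{Sketches}
A \emph{table} is a CountSketch \cite{CCF04} with $R$ independent rows and $B$ columns, in which each item $i$ has a fixed \emph{key} $\mathrm{key}(i)$. Unless we say otherwise, $\mathrm{key}(i)=i$. Row $r$ has a pairwise independent hash function $h_r$ from keys to $[B]$ and, independently, $4$-wise independent signs $\sigma_r:[n]\to\{\pm1\}$. Thus columns depend on keys and signs depend on items. The cells of a key $v$ are $(r,h_r(v))$ for $r\in[R]$. The value of the cell $z=(r,\ell)$ on an interval $I$ is
\[
S_z(I)=\sum_{i:\,h_r(\mathrm{key}(i))=\ell}\sigma_r(i)f_i(I).
\]
The second inequality below is from \cite{BCI+17}. We include its short chaining proof.

\begin{lemma}\label{lem:signs}
There is a constant $A\ge1$ such that, for $4$-wise independent signs $\sigma$ and vectors $0=x^0\le x^1\le\dots\le x^q=x$ ordered coordinatewise,
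\[
\Pr\big[|\langle\sigma,x\rangle|\ge\|x\|_2/2\big]\ge\frac3{16}\qquad\text{and}\qquad\E\max_t|\langle\sigma,x^t\rangle|\le A\|x\|_2.
\]
\end{lemma}
\begin{proof}
For every $y$ we have $\E\langle\sigma,y\rangle^2=\|y\|_2^2$ and $\E\langle\sigma,y\rangle^4\le3\|y\|_2^4$. The Paley--Zygmund inequality gives the first claim.

For the second, let $\|x\|_2=1$, and let $p_\ell(t)$ be the least $t'$ with $\lfloor2^\ell\|x^{t'}\|_2^2\rfloor=\lfloor2^\ell\|x^t\|_2^2\rfloor$. Then $x^{p_0(t)}\in\{0,x\}$, and $x^{p_\ell(t)}=x^t$ for large $\ell$. Since $p_\ell(t)$ determines $p_{\ell-1}(t)$, the difference $x^{p_\ell(t)}-x^{p_{\ell-1}(t)}$ takes at most $2^\ell+1$ values. By Fact~\ref{fact:tail}(1), each has squared norm at most $2^{1-\ell}$. The largest absolute inner product of $\sigma$ with one of them therefore has expectation at most $(3(2^\ell+1)4^{1-\ell})^{1/4}=O(2^{-\ell/4})$. Summing over $\ell$ proves the claim.
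\end{proof}

\section{Private Heavy Hitters on a Sliding Window}\label{sec:alg}
The algorithm has parameters $k=O(m^2)$ and $\gamma\in(0,1/2]$. For a single release we take $\gamma=1/2$. Fix the absolute constants
\[
\kappa=\frac1{64A},\qquad\varphi_0=\frac{\kappa^2}{64},\qquad\mu=\frac{\varphi_0}{200},
\]
and let $\eta$ be the largest power of two that is at most $\mu/8$. Let $B$ and $\tau$ be the least powers of two with
\begin{equation}\label{eq:par}
B\ge2k(8A/\mu)^2,\qquad\tau\ge\frac{6R\lambda}{\eta\gamma}.
\end{equation}
Thus $B=\Theta(k)$ and $\tau=\Theta(\log m/(\gamma\eps))$. We may assume $\tau\le m$, because otherwise the all-zero estimate is good enough. The scales are $j=0,\ldots,J$, where $J=\lceil\log_2m\rceil$, and $\tau_j=2^j\tau$. Note that $\tau_J>2m$.

A \emph{scale-$j$ counter} has threshold $\tau_j$ and noise scale $2^j\lambda$. We use four independent tables with $B$ columns. Write $M_z(I)$ for the maximum of $|S_z(I')|$ over the prefixes $I'$ of $I$.

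\paragraph{Blocks.}
The \emph{blocks} are the pieces of the private partition of the stream with statistic
\[
g(I)=\frac1R\sum_z\min\{M_z(I),\tau\},
\]
computed in the first table, threshold $\mu B\tau$ and noise scale $\lambda$. Replacing an update changes the values $M_z$ of one row by at most $2$ in total, so it changes $g$ by at most $2$.

\paragraph{The search inside a block.}
Draw an $R$-wise independent function $\pi:[n]\to[B]\times[\tau]\times[\tau]$. For $d=0,1,2$, let $\pi_d(i)$ consist of the first $d+1$ coordinates of $\pi(i)$. Such tuples are the depth-$d$ nodes of a forest with $B$ roots and $\tau$ children per inner node. For $d=1,2$ there is a table with keys $\pi_d(i)$.

At the start $a$ of a block, only the roots are \emph{open}, and each cell $z$ of these two tables draws a fresh offset $\rho_z\sim\DLap(R\lambda)$. Each open inner node runs a scale-$0$ counter for the items under it until the block ends. For a root this counter starts at $a$, and for any other node it starts one step after the node is opened. When it fires at time $t$, the unopened children of the node are tested one by one in a fixed order.

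A cell of the depth-$d$ table is \emph{retired} if it is a cell of an open depth-$d$ node. The weight $w_z$ of a retired cell is $\tau$. The weight of any other cell is $M_z([a,t])+\rho_z$, clipped to $[0,\tau]$. To test a node $v$, draw $\nu\sim\DLap(R\lambda)$ and open $v$ if
\begin{equation}\label{eq:test}
\sum_{z\text{ a cell of }v}w_z+\nu\ge\frac{R\tau}8 .
\end{equation}

\paragraph{Segments and flags.}
When a block $I$ closes, we publish $S_z(I)+\DLap(R\lambda)$ for every cell $z$ of the fourth table. For a block end $e$, let $Y_z(e)$ be the sum of the values published for $z$ up to time $e$, and put $Y_z(0)=0$.

Each scale groups consecutive blocks into \emph{segments}. At scale $0$ the segments are the blocks. For $j\ge1$ let $\omega_j=\eta\tau_j/2$. If the current segment started just after time $e_0$, the \emph{level} of cell $z$ is
\begin{equation}\label{eq:level}
x_z=\min\Big\{1,\ \frac\eta2\max_e\big|\lfloor Y_z(e)/\omega_j\rfloor-\lfloor Y_z(e_0)/\omega_j\rfloor\big|\Big\},
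\end{equation}
where $e$ ranges over $e_0$ and the block ends in the segment so far. At a block end, the segment closes if the average of all levels is at least $\mu$, or if it has $4^j$ blocks. All levels then return to zero. An item is \emph{flagged} at scale $j$ while the average level of its $R$ cells is at least $1/8$. Flagged items are never enumerated.

\paragraph{Marks.}
Item $i$ is \emph{watched at scale $0$} at time $t$ if the leaf $\pi_2(i)$ was opened before $t$ in the current block. It is \emph{watched at scale $j\ge1$} at time $t$ if it was flagged at scale $j$ when the current block began, or if it received a scale-$0$ mark before $t$ in the current block.

A \emph{run} of $i$ at scale $j$ is a maximal interval, within one scale-$j$ segment, during which $i$ is watched at that scale. Each run has its own scale-$j$ counter for item $i$. When this counter fires at time $t$, we publish the \emph{mark} $(i,j,t)$. Algorithm~\ref{alg} puts the parts together.

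\begin{algorithm}[htb]
\caption{Private frequency estimation on a sliding window}\label{alg}
\begin{algorithmic}[1]
\For{each update $u_t$}
\State Add $u_t$ to the four tables of the current block.
\State Advance the counters of open inner nodes. If one fires, test its children by \eqref{eq:test}.
\State Advance the counters of all runs and publish their marks.
\State At each scale, store only the $2B$ most recent marks.
\If{the block closes at $t$}
\State Publish its noisy sketch, update the levels and segments, and restart the search.
\EndIf
\EndFor
\For{each item $i$ with a stored mark in the queried window $[t-W+1,t]$}
\State Let $t_i$ be the time of its earliest stored mark in the window, over all scales.
\State $\widetilde f_i\gets f_i((t_i,t])+\DLap(\lambda)$.
\EndFor
\State\Return $\widetilde f$, with all other entries zero.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy}
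One lemma describes all four tables. Given numbers $x_z\in[0,1]$ on the cells of a table, let $\bar x$ be their average, and let $x(v)$ be their average over the cells of the key $v$. Given an interval $I$ and a threshold $\xi$, put $F_v=(\sum_{\mathrm{key}(i)=v}f_i(I)^2)^{1/2}$, and call $v$ \emph{large} if $F_v\ge\kappa\xi$. Let $x^+(v)$ be the value of $x(v)$ after all cells of large keys have been set to $1$.

\begin{lemma}[Reading a table]\label{lem:table}
Fix $I$, $\xi$, the keys, and a family of prefixes of $I$ that includes $I$. Let $M^*_z$ be the maximum of $|S_z|$ over this family. Let $x_z\in[0,1]$ be random variables such that the rows, each consisting of its hash functions and its values $x_z$, are independent, and
\[
\E\Big[\,\big|x_z-\min\{M_z^*/\xi,1\}\big|\ \Big|\ \text{hash functions}\Big]\le\eta .
\]
Then the following hold with high probability, for all keys $v$.
\begin{enumerate}
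\item[(a)] If $\mathrm{key}(i)=i$ for all $i$, then $\bar x\ge\mu/2$ implies $\Phi_\xi(I)\ge2k$, and $\bar x\le2\mu$ implies $\Phi_\xi(I)\le\varphi_0B/2$.
\item[(b)] If $F_v\ge2\xi$, then $x(v)\ge1/6$.
\item[(c)] If $\Phi_\xi(I)\le\varphi_0B$, then at most $B/64$ keys are large, and $x^+(v)\le1/16$ unless $v$ is large.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varphi=\Phi_\xi(I)/B$ and $y_z=\min\{M^*_z/\xi,1\}$. By Hoeffding's inequality over the rows, each of $\bar x$, $x(v)$ and $x^+(v)$ is within $\eta$ of its mean with high probability. Replacing $x_z$ by $y_z$ changes these means by at most $\eta$. It therefore suffices to estimate the means for $y$, with a slack of $2\eta$.

(a) Fix a cell $z$. It contains an item with $f_i(I)\ge\xi$ with probability at most $\varphi$. The other items in it have expected squared norm at most $\varphi\xi^2$. By Lemma~\ref{lem:signs} and Jensen's inequality, $\E y_z\le\min\{1,\varphi+A\sqrt\varphi\}\le2A\sqrt\varphi$. So $\bar x\ge\mu/2$ implies $2A\sqrt\varphi\ge\mu/4$, and then $\varphi B\ge2k$ by \eqref{eq:par}.

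Next let $V$ be the sum of $\min\{f_i(I)^2/\xi^2,1\}$ over the items in $z$. Then $\E V=\varphi$ and $\E V^2\le\varphi+\varphi^2$. Hence $V'=V/\max\{\varphi,1\}$ has mean $\varphi'=\min\{\varphi,1\}$ and second moment at most $2\varphi'$. By Lemma~\ref{lem:signs},
\[
\E y_z\ge\tfrac3{16}\E\min\{\sqrt V/2,1\}\ge\tfrac3{32}\E\min\{V,1\}\ge\tfrac3{32}\E[V'-V'^2/4]\ge\varphi'/32 .
\]
So $\bar x\le2\mu$ implies $\varphi'\le32(2\mu+2\eta)\le\varphi_0/2$.

(b) Whatever the columns are, the items in a cell of $v$ have norm at least $2\xi$. By Lemma~\ref{lem:signs}, that cell has $y_z=1$ with probability at least $3/16$, and $3/16-2\eta\ge1/6$.

(c) We have $\sum_v\min\{F_v^2/\xi^2,1\}\le\varphi B$. So there are at most $\varphi B/\kappa^2\le B/64$ large keys, and the other keys satisfy $\sum F_v^2\le\varphi B\xi^2$. Suppose that $v$ is not large. In a given row, it shares its cell with a large key with probability at most $1/64$. The keys in its cell that are not large have expected squared norm at most $(\kappa^2+\varphi)\xi^2$. By Lemma~\ref{lem:signs},
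\[
x^+(v)\le\tfrac1{64}+A(\kappa+\sqrt{\varphi_0})+2\eta\le\tfrac1{64}+\tfrac1{64}+\tfrac1{512}+2\eta\le\tfrac1{16}.\qedhere
\]
\end{proof}

Index the variables $\theta$ and $\nu$ of all partitions, counters and tests in advance, by their role, node or item, scale and time. This is a fixed family of $m^{O(1)}$ independent variables, each used at most once. Let $\calG$ be the event that each of them is at most $R$ times its noise scale in absolute value. It has high probability and does not depend on the stream. On $\calG$, Lemma~\ref{lem:part} and \eqref{eq:par} show that for a scale-$j$ counter,
\begin{equation}\label{eq:count}
\text{closed pieces have count at least }(1-\gamma)\tau_j,\text{ and all pieces have count at most }(1+\gamma)\tau_j.
\end{equation}

\begin{lemma}[Blocks]\label{lem:blocks}
With high probability, every block $I$ has $\Phi_\tau(I)\le\varphi_0B$, and every closed block has $T_k(f(I))\ge\tau$ and length at least $2k\tau$.
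\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:table}(a) to the first table and every interval, with $\xi=\tau$ and $x_z=\min\{M_z/\tau,1\}$. Then $g=B\tau\bar x$. Assume $\calG$, and note that $2R\lambda\le\mu\tau/2$.

By Lemma~\ref{lem:part}, a closed block has $\bar x\ge\mu/2$, and hence $\Phi_\tau\ge2k$. Fact~\ref{fact:tail}(4) gives the bound on $T_k$, and $\min\{y^2,1\}\le y$ for $y\ge0$ gives the bound on the length. Any block without its last update has $\bar x\le3\mu/2$, and hence $\Phi_\tau\le\varphi_0B/2$. The last update adds at most $1\le\varphi_0B/2$.
\end{proof}

\begin{lemma}[Discovery inside a block]\label{lem:search}
With high probability, the following hold in every block.
\begin{enumerate}
\item At most $B$ nodes of each depth are open, and at most $BR$ distinct items of the block lie under open leaves.
\item The leaf of an item is open by the time of its $6\tau$-th occurrence in the block, and the item has a scale-$0$ mark by the time of its $8\tau$-th occurrence.
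\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\pi$ and on the blocks, which are independent of the two search tables and their offsets. Apply Lemma~\ref{lem:table} to both tables and every prefix of every block, with $\xi=\tau$ and with $x_z$ equal to $(M_z+\rho_z)/\tau$ clipped to $[0,1]$. Its hypothesis holds because $\E|\rho_z|\le\sqrt2R\lambda\le\eta\tau$. Assume also $\calG$ and the conclusion of Lemma~\ref{lem:blocks}. The noise in \eqref{eq:test} is then at most $\eta R\tau$.

We claim that a node of depth $1$ or $2$ is large when it is opened. Suppose that this holds for the earlier openings. Those nodes are still large, so all retired cells belong to large keys. If $v$ is not large, the left side of \eqref{eq:test} is at most $(x^+(v)+\eta)R\tau<R\tau/8$. This proves the claim, and Lemma~\ref{lem:table}(c) bounds the number of open nodes.

A block has at most $\tau^2\Phi_\tau\le B\tau^2$ distinct items. There are $B\tau^2$ leaves, and $\pi$ is independent of the blocks. So a given leaf receives $R$ or more of these items with probability at most $\binom{B\tau^2}{R}(B\tau^2)^{-R}\le1/R!$. A union bound completes (1).

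Once $i$ has occurred $2\tau$ times in the block, any test of $\pi_1(i)$ or $\pi_2(i)$ succeeds. This follows from Lemma~\ref{lem:table}(b), since retirement only raises weights. By \eqref{eq:count}, a running scale-$0$ counter that counts $i$ fires during any $2\tau$ consecutive occurrences of $i$. So $\pi_1(i)$ is open by occurrence $4\tau$, the leaf $\pi_2(i)$ is open by occurrence $6\tau$, and $i$ is marked by occurrence $8\tau$.
\end{proof}

\begin{lemma}[Segments]\label{lem:seg}
With high probability, the following hold at every scale $j$.
\begin{enumerate}
\item Every closed segment $I$ has $T_k(f(I))\ge\tau_j$.
\item If $j\ge1$, at most $B$ items are watched at any time.
\item If $i$ is not watched at time $t$, then it occurs at most $6\tau_j$ times in the current segment up to and including $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$ this follows from Lemmas~\ref{lem:blocks} and~\ref{lem:search}. Let $j\ge1$, and condition on the blocks, which are independent of the fourth table and its noise. Apply Lemma~\ref{lem:table} to every union of at most $4^j$ consecutive closed blocks, with $\xi=\tau_j$, the prefixes that stop at block ends, and the levels \eqref{eq:level}. To check its hypothesis, note that rounding changes a level by at most $\eta/2$. By Doob's $L_2$ inequality, the largest absolute partial sum of the noise in a cell has expectation at most $2\sqrt{2\cdot4^j}\,R\lambda\le\eta\tau_j/2$.

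If a segment closes because $\bar x\ge\mu$, then (1) follows from Lemma~\ref{lem:table}(a) and Fact~\ref{fact:tail}(4). If it closes because it has $4^j$ blocks, then (1) follows from Lemma~\ref{lem:blocks} and Fact~\ref{fact:tail}(1).

At a block end where the segment does not close, we have $\bar x<\mu$, so $\Phi_{\tau_j}\le\varphi_0B$. By Lemma~\ref{lem:table}(c), at most $B/64$ items are flagged. An item with a scale-$0$ mark in a block occurs at least $\tau/2$ times in that block, so there are at most $4\varphi_0B\le B/2$ such items. This gives (2).

If $i$ is not watched, then by Lemma~\ref{lem:table}(b) it occurs fewer than $2\tau_j$ times in the earlier blocks of the segment. By Lemma~\ref{lem:search}, it occurs at most $8\tau\le4\tau_j$ times in the current block up to $t$. This gives (3).
\end{proof}

Let $\calE$ be the event that $\calG$ and the conclusions of Lemmas~\ref{lem:blocks}--\ref{lem:seg} all hold. It has high probability. Let $N_{ij}(I)$ be the number of scale-$j$ marks of $i$ published during $I$.

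\begin{lemma}[Marks track frequencies]\label{lem:marks}
On $\calE$, the following hold for every interval $I$ and scale $j$.
\begin{enumerate}
\item $f_i(I)\ge(1-\gamma)\tau_j(N_{ij}(I)-1)$ for all $i$, and $f_i(I)\ge(1-\gamma)\tau_jN_{ij}(I)$ for all but $B$ items.
\item If $T_k(f(I))<\tau_j$, then $f_i(I)\le(1+\gamma)\tau_jN_{ij}(I)+15\tau_j$ for all $i$, and at most $2B$ items have a scale-$j$ mark in $I$.
\item If $T_k(f(I))+H_k(f(I))<\tau_j$, then $I$ contains at most $2B$ scale-$j$ marks.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The marks of $i$ in $I$ close disjoint pieces, and only the first of these can start before $I$. So \eqref{eq:count} gives the first claim. It also gives the second, unless such a piece straddles the start $s$ of $I$. For $j\ge1$, this requires that $i$ be watched at time $s$. For $j=0$, it requires that $i$ occur at least $\tau/2$ times in the block containing $s$. In each case there are at most $B$ such items.

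(2) By Lemma~\ref{lem:seg}(1) and the monotonicity of $T_k$, the interval $I$ contains no closed segment. It therefore meets at most two segments. Take one of them, and let $t$ be the last time of $I$ in it. If $i$ is not watched at $t$, this segment contributes at most $6\tau_j$ to $f_i(I)$. Otherwise consider the run containing $t$. At most $6\tau_j$ occurrences in the segment precede this run. Every piece of the run that meets $I$ closes in $I$, except possibly the last. So the segment contributes at most $(1+\gamma)\tau_j$ per mark in $I$, plus $6\tau_j+(1+\gamma)\tau_j\le7.5\tau_j$. Adding the two segments gives the inequality.

By (1), all but $B$ of the marked items have $f_i(I)\ge\tau_j/2$. At most $k+4kT_k^2/\tau_j^2\le5k\le B$ items are that frequent.

(3) By (1), the number of marks is at most $B+\sum_i\lfloor2f_i(I)/\tau_j\rfloor$. Use $\lfloor y\rfloor\le y$ on the head and $\lfloor y\rfloor\le y^2$ on the tail. The total is at most $B+2kH_k/\tau_j+4kT_k^2/\tau_j^2\le B+6k\le2B$.
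\end{proof}

\subsection{Privacy}
In this subsection all hash functions are fixed arbitrarily, and we condition on no good event.

\begin{lemma}[Tests with retirement]\label{lem:retire}
Let $d\in\{1,2\}$. Fix the blocks and the firing times of the counters at depth $d-1$. Then the sequence of answers to all tests at depth $d$ is $(12/\lambda)$-DP.
\end{lemma}
\begin{proof}
Let $u,u'$ be neighbors. Different blocks use disjoint data and independent noise, so we need only consider the block in which $u$ and $u'$ differ. Let $\calD$ be the set of cells of the keys of the two exchanged items, so that $|\calD|\le2R$. At every time, the values of $M_z$ on the two streams agree for $z\notin\calD$ and differ by at most $2$ for $z\in\calD$.

Fix a sequence of answers. It determines which nodes are tested and which cells are retired at each test. Compare $u$ with offsets $\rho$ to $u'$ with offsets $\rho'=\rho-2\cdot\mathbf 1_\calD$. The map $\rho\mapsto\rho'$ is a bijection, and $\Pr[\rho']\ge e^{-4/\lambda}\Pr[\rho]$. In passing from $(u,\rho)$ to $(u',\rho')$, no weight increases. The only weights that can decrease are those of unretired cells in $\calD$, and each decreases by at most $4$.

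Given the offsets, the probability of the answers is a product over the tests. The factor for a negative answer does not decrease. Suppose that a positive test involves $q$ unretired cells of $\calD$. Shifting its noise $\nu$ by $4q$ shows that its factor is multiplied by at least $e^{-4q/(R\lambda)}$. These $q$ cells are retired afterwards, so the values of $q$ over all positive tests sum to at most $2R$. The product is thus multiplied by at least $e^{-8/\lambda}$. Summing over $\rho$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:priv}
The blocks, the noisy sketches, all marks, and the final vector $\widetilde f$ are jointly $\eps$-DP.
\end{lemma}
\begin{proof}
For a fixed stream, the same joint distribution results from running the following stages one after another, each over the entire stream. Each stage uses fresh noise and depends on earlier stages only through their outputs.
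\begin{enumerate}
\item The blocks cost $6/\lambda$, by Lemma~\ref{lem:part}.
\item The depth-$0$ counters, depth-$1$ tests, depth-$1$ counters and depth-$2$ tests cost $12/\lambda$ each. For the tests this is Lemma~\ref{lem:retire}. For the counters, a replaced update affects at most two of each depth.
\item The block sketches have $L_1$ sensitivity $2R$, so their noisy versions cost $2/\lambda$. Segments and flags are functions of them and of the blocks.
\item For $j=0,1,\ldots,J$ in turn, the runs at scale $j$ are determined by the earlier outputs. A replaced update affects at most two of their counters, so the scale-$j$ marks cost $12/(2^j\lambda)$. These costs sum to at most $24/\lambda$.
\item The marks determine the reported items and the times $t_i$. The counts $f_i((t_i,t])$ have $L_1$ sensitivity $2$, so $\widetilde f$ costs $2/\lambda$.
\end{enumerate}
The total is at most $82/\lambda\le\eps$.
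\end{proof}

\subsection{Space and Time}
\begin{lemma}\label{lem:cost}
Algorithm~\ref{alg} has an implementation with exactly the same output distribution that, with high probability, uses $O(k\log^2m)$ bits and processes the first $t$ updates in $O(t\log m)$ operations, for all $t$. Initialization and reporting take $O(k\log m)$ operations.
\end{lemma}
\begin{proof}
At the start, toss a coin with bias $\Pr[\calG]$. On tails, sample the whole family of variables $\theta,\nu$ conditioned on the failure of $\calG$, and follow the description literally. This case has polynomially small probability. On heads, sample each variable from its truncated distribution when it is needed. This procedure leaves the output distribution unchanged. We bound its cost on $\calE$, assuming also that all remaining noise values are polynomially bounded, which holds with high probability.

\emph{Counters.} With truncated noise, a counter whose current piece has count zero cannot fire. We do not store such a counter, and we draw its $\theta$ at its first arrival. While the count of a stored counter stays the same, it fires at each step with the same probability given $\theta$. So we draw its next firing time from a geometric distribution, and redraw it whenever the count changes. Items and nodes are kept in balanced search trees, each with a list of its stored counters ordered by scale. A heap holds the earliest firing time of each item or node.

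\emph{Space.} The tables, offsets, sums $Y_z$ and hash functions take $O(BR)$ words. By Lemmas~\ref{lem:search} and~\ref{lem:seg}, there are $O(B)$ open nodes, $O(B)$ items with a scale-$0$ mark in the current block, and $O(BR+BJ)$ stored counters. There are $O(BJ)$ stored marks. Each item with a stored mark has an exact running count, and each mark records the value of that count. This yields $f_i((t_i,t])$.

It remains to store the levels. For each cell and scale we keep the current difference of floors in \eqref{eq:level} and its largest absolute value so far. Once the latter reaches $2/\eta$, we record only that the level is $1$. This takes $O(1)$ bits, and it can be updated from the old and new values of $Y_z$. The levels thus take $O(BRJ)$ bits, and the total is $O(k\log^2m)$ bits.

\emph{Time per arrival.} Hashing and updating the tables and $g$ take $O(R)$ operations. We must also find the scales at which $u_t$ is flagged. Levels are $O(1)$-bit multiples of $\eta/2$. Store them so that, for each cell and bit position, one word holds that bit for all scales. Two $\ell$-bit numbers can then be added at all scales at once with $O(\ell)$ bitwise operations. Adding the $R$ cells of $u_t$ along a binary tree takes $\sum_{\ell\le\lceil\log_2R\rceil}O(\ell R/2^\ell)=O(R)$ operations, and the comparison with the threshold is done in the same way. Updating the counters and heap entries of $u_t$ and of its nodes takes $O(J+\log m)$ operations.

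\emph{Amortized costs.} By \eqref{eq:count}, the first $t$ updates produce at most $\sum_j2t/\tau_j\le t$ marks, each of which costs $O(\log m)$. The firing of a node costs $O(\tau R)$ and is charged to the at least $\tau/2$ updates that it counted. At a block end we update all levels, recheck the $O(BJ)$ counters of scales $j\ge1$, discard the counters whose runs have ended, and reset the search. This costs $O(k\log^2m)$, and is charged to the at least $2k\tau\ge kR$ updates of the block.

Initialization sets up the tables, and reporting is a scan of the stored marks.
\end{proof}

\subsection{Norm Estimation}
To turn frequency estimates into a list of heavy hitters we need the norm of the window. The next lemma uses its own tables and blocks.

\begin{lemma}\label{lem:norm}
There is an algorithm, $\eps$-DP under continual release, that with high probability uses $O(\log^2m)$ bits and $O(\log m)$ amortized operations per update, and gives for every window at every time an estimate with $|\widehat L-L_2(f)|\le L_2(f)/100+O(\log m/\eps)$. An estimate is computed in $O(\log m)$ operations.
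\end{lemma}
\begin{proof}
Let $\zeta=1/1200$, let $B_0\ge40/\zeta^2$ be a constant power of two, and let $\Delta=\lceil7\sqrt{B_0}R\lambda/\zeta\rceil$. We may assume $\Delta\le m$. Write $L(I)=\|f(I)\|_2$. In a table with $B_0$ columns, the squared norm of a row has mean $L(I)^2$ and variance at most $2L(I)^4/B_0$ \cite{AMS99,CCF04}. So its norm is $(1\pm\zeta)L(I)$ with probability at least $0.95$.

\emph{Blocks.} Form blocks by a private partition with threshold $2\Delta$ and noise scale $\lambda$, whose statistic is the median row norm of one such table. With high probability, closed blocks have norm at least $\Delta$ and all blocks have norm at most $3\Delta$. For each closed block, publish its values in a second, independent table, with $\DLap(R\lambda)$ added to each cell. These two steps are $(8/\lambda)$-DP, and the rest is post-processing.

A union $I$ of $q$ consecutive closed blocks has $L(I)^2\ge q\Delta^2$. The noise in a row of its summed sketch has expected squared norm at most $2qB_0(R\lambda)^2\le\zeta^2L(I)^2/20$. So the noisy row has norm $(1\pm2\zeta)L(I)$ with probability at least $0.9$. With high probability, this holds for a majority of the rows, for every such $I$.

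\emph{Checkpoints.} Let $D=1+4/\zeta^2$. For $0\le j\le J$ put $\Delta_j=2^j\Delta$ and $\omega'_j=\zeta\Delta_j/\sqrt{B_0}$. Scale $j$ keeps its last $D$ \emph{checkpoints}, starting with time $0$. For each of them it stores the time and the residues $\lfloor Y_z/\omega'_j\rfloor\bmod Q$. Here $Y$ is the cumulative noisy sketch at that time, and $Q>14D\sqrt{B_0}/\zeta+2$ is a constant integer.

Let $I$ be the interval from a stored checkpoint to the latest block end. To estimate $L(I)$, subtract the stored residues from the current ones, take representatives of least absolute value, multiply by $\omega_j'$, and return the median row norm. If $L(I)\le6D\Delta_j$, there is no wraparound in the good rows, so
\begin{equation}\label{eq:norm}
\text{the estimate is within }2\zeta L(I)+\zeta\Delta_j\text{ of }L(I).
\end{equation}
A block end becomes a checkpoint if the estimate from the newest checkpoint is at least $2\Delta_j$.

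By induction, the norm since the newest checkpoint is at most $6\Delta_j$ at all times. Indeed, if a block end does not become a checkpoint, then \eqref{eq:norm} shows that this norm is at most $3\Delta_j$, and the next block adds at most $3\Delta$. Also by \eqref{eq:norm}, the norm between consecutive checkpoints is at least $\Delta_j$. Since only $D$ checkpoints are stored, \eqref{eq:norm} applies to all of them.

\emph{Queries.} For the window $[s,t]$, take the least $j$ with a stored checkpoint before $s$. Such a $j$ exists because $\Delta_J>m$. Return the estimate from the latest such checkpoint. If $j\ge1$, then $D$ checkpoints of scale $j-1$ lie in the window, so $L_2(f)\ge\sqrt{D-1}\,\Delta_j/2=\Delta_j/\zeta$. In all cases, $\Delta_j\le\zeta L_2(f)+\Delta$. By the triangle inequality, the norm of the estimated interval is within $6\Delta_j+3\Delta\le9\Delta_j$ of $L_2(f)$. By \eqref{eq:norm}, the total error is at most $2\zeta L_2(f)+10\Delta_j\le L_2(f)/100+10\Delta$.

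The tables take $O(R)$ words, and each of the $O(J)$ checkpoints takes $O(\log m)$ bits. An update costs $O(R)$ operations. A block end costs $O(RJ)$, and a closed block has at least $\Delta\ge R$ updates.
\end{proof}

\subsection{Proofs of the Main Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Run Algorithm~\ref{alg} with $\gamma=1/2$. Privacy and complexity follow from Lemmas~\ref{lem:priv} and~\ref{lem:cost}. For accuracy, assume $\calE$, let $[s,t]$ be the window, and let $j$ be the least scale with $\tau_j>T_k(f)+H_k(f)$. Then $\tau_j\le\tau+2(T_k(f)+H_k(f))$. By Lemma~\ref{lem:marks}(3), all scale-$j$ marks in the window are stored.

If $i$ has no stored mark in the window, then $\widetilde f_i=0$, and $f_i\le15\tau_j$ by Lemma~\ref{lem:marks}(2). Otherwise $i$ has no scale-$j$ mark in $[s,t_i-1]$. The same lemma, applied to this interval, gives
\[
0\le f_i-f_i((t_i,t])\le15\tau_j+1.
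\]
With high probability, every noise value in the final step is at most $R\lambda\le\tau-1$ in absolute value. Therefore
\[
\|\widetilde f-f\|_\infty\le16\tau_j\le32\big(T_k(f)+H_k(f)\big)+16\tau .
\]
Running the algorithm with $4096k$ in place of $k$ removes the factor $32$, by Fact~\ref{fact:tail}(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=L_2(f)$. The condition on $\eps$ can hold only if $\alpha\ge C/m$, so we may assume that $k=\lceil(32/\alpha)^2\rceil$ is at most $m^2$. Run the algorithms of Theorem~\ref{thm:tail} and Lemma~\ref{lem:norm}, each with privacy parameter $\eps/2$. Let $\calL$ consist of the items in the support of $\widetilde f$ with $\widetilde f_i\ge\frac34\alpha\widehat L$. This gives parts 1 and 4.

By Fact~\ref{fact:tail}(2), $T_k(f)+H_k(f)\le\alpha L/16$. So if $C$ is large, then with high probability $\|\widetilde f-f\|_\infty\le\alpha L/8$ and $|\widehat L-L|\le L/50$. This gives part 3. The cutoff $\frac34\alpha\widehat L$ lies strictly between $\frac58\alpha L$ and $\frac78\alpha L$, which gives part 2.
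\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}
Both bounds below hold even when $W$ is known in advance, and neither argument is new. The first is the usual group privacy argument. The second is the construction of \cite{BGL+18}, written for windows of exactly $W$ updates.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/2$, and let $m$ be sufficiently large.
\begin{enumerate}
\item Let $W<n\le m$. If an $(\eps,1/m)$-differentially private algorithm satisfies part 2 of Theorem~\ref{thm:main} with probability at least $1-1/m$ on every stream, then $\eps=\Omega(\log m/(\alpha\sqrt W))$, regardless of its memory.
\item Let $n=m=2W$ and $\alpha\ge W^{-1/10}$. If on every stream, with probability at least $2/3$, an algorithm uses at most $S$ bits and satisfies part 2 of Theorem~\ref{thm:main}, then $S=\Omega(\alpha^{-2}\log^2m)$, whether or not it is private.
\end{enumerate}
\end{theorem}
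\begin{proof}
(1) Take a stream of $W$ distinct items that avoids item $1$. It has $1\in\calL$ with probability at most $1/m$. Replace $d=\lceil2\alpha\sqrt W\rceil$ of its updates by item $1$. The squared norm is now at most $W+d^2\le d^2/\alpha^2$, so item $1$ is a heavy hitter. Group privacy gives $1-1/m\le e^{d\eps}(d+1)/m$. Since $d\le\sqrt m+1$, we get $d\eps=\Omega(\log m)$. As $\eps\le1$, this forces $d\ge2$, and hence $d\le4\alpha\sqrt W$.

(2) Let $q=\lfloor1/(4\alpha^2)\rfloor$. There are $\Omega(\log W)$ integers $\ell$ with $\sqrt W\le2^\ell\le W^{2/3}$. Give each of them $q$ sets of $\lfloor\sqrt W\rfloor$ items, with all sets disjoint. Let $X_\ell$ consist of one uniformly random item from each of its sets. In decreasing order of $\ell$, insert each item of $X_\ell$ exactly $2^\ell$ times. This takes at most $2qW^{2/3}\le W$ updates. Pad the front with an unused item to reach length $W$. Let $Z$ be the memory state at this point, or a failure symbol if the state exceeds $S$ bits.

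For any $\ell$, we can continue from $Z$ with distinct unused items until the window starts at the first copy of an item of $X_\ell$. The squared norm of this window is at most $\frac43q4^\ell+W\le4^\ell/\alpha^2$. So the items of $X_\ell$ are heavy hitters, while the other items of its sets do not occur. Thus $X_\ell$ can be recovered from $Z$ with probability at least $2/3$. By Fano's inequality, the mutual information between $X_\ell$ and $Z$ is $\Omega(q\log W)$. The $X_\ell$ are independent, so $Z$ has entropy $\Omega(q\log^2W)$.
\end{proof}

\begin{thebibliography}{MMNW11}\small
\bibitem[AMS99]{AMS99} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem[BCI+17]{BCI+17} V. Braverman, S. Chestnut, N. Ivkin, J. Nelson, Z. Wang, D. Woodruff. BPTree: an $\ell_2$ heavy hitters algorithm using constant memory. PODS 2017.
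\bibitem[BGL+18]{BGL+18} V. Braverman, E. Grigorescu, H. Lang, D. Woodruff, S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. APPROX/RANDOM 2018. arXiv:1805.00212.
\bibitem[BGMZ23]{BGMZ23} J. Blocki, E. Grigorescu, T. Mukherjee, S. Zhou. How to make your approximation algorithm private. APPROX/RANDOM 2023. arXiv:2210.03831.
\bibitem[BGO14]{BGO14} V. Braverman, R. Gelles, R. Ostrovsky. How to catch $L_2$-heavy-hitters on sliding windows. \emph{Theor. Comput. Sci.}, 2014.
\bibitem[BLMZ23]{BLMZ23} J. Blocki, S. Lee, T. Mukherjee, S. Zhou. Differentially private $L_2$-heavy hitters in the sliding window model. ICLR 2023. arXiv:2302.11081.
\bibitem[CCF04]{CCF04} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. \emph{Theor. Comput. Sci.}, 2004.
\bibitem[CL23]{CL23} E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
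\bibitem[CLN+22]{CLN+22} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, M. Shechner, U. Stemmer. On the robustness of CountSketch to adaptive inputs. ICML 2022. arXiv:2202.13736.
\bibitem[CM05]{CM05} G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms}, 2005.
\bibitem[DGIM02]{DGIM02} M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.}, 2002.
\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem[DNRR15]{DNRR15} C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
\bibitem[DR14]{DR14} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
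\bibitem[EMM+23]{EMM+23} A. Epasto, J. Mao, A. Mu\~noz Medina, V. Mirrokni, S. Vassilvitskii, P. Zhong. Differentially private continual releases of streaming frequency moment estimations. ITCS 2023. arXiv:2301.05605.
\bibitem[FSW25]{FSW25} S. Feng, W. Swartworth, D. Woodruff. Tight bounds for heavy-hitters and moment estimation in the sliding window model. arXiv:2504.21175.
\bibitem[GT02]{GT02} P. Gibbons, S. Tirthapura. Distributed streams algorithms for sliding windows. SPAA 2002.
\bibitem[GTZ26]{GTZ26} N. Gogate, K. Tomashevsky, S. Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229.
\bibitem[HQYC21]{HQYC21} Z. Huang, Y. Qiu, K. Yi, G. Cormode. Frequency estimation under multiparty differential privacy: one-shot and streaming. arXiv:2104.01808.
\bibitem[JST11]{JST11} H. Jowhari, M. Sa\u{g}lam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. PODS 2011.
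\bibitem[KMS21]{KMS21} H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
\bibitem[MMNW11]{MMNW11} D. Mir, S. Muthukrishnan, A. Nikolov, R. Wright. Pan-private algorithms via statistics on sketches. PODS 2011.
\bibitem[PT22]{PT22} R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. arXiv:2205.08397.
\bibitem[Tet22]{Tet22} J. T\v{e}tek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695.
\bibitem[Upa19]{Upa19} J. Upadhyay. Sublinear space private algorithms under the sliding window model. ICML 2019.
\bibitem[ZQR+22]{ZQR+22} F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: efficient implementations and applications. arXiv:2205.09873.
\end{thebibliography}

\appendix
\section{Continual Release}\label{app:cont}
By Lemma~\ref{lem:priv}, the entire sequence of marks is private. For continual release we drop the exact counts and the final step of Algorithm~\ref{alg}, and read the frequencies from the marks alone.

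\begin{proof}[Proof of Theorem~\ref{thm:cont}]
The summary is the set of stored marks. For a window $I$, let $N'_{ij}\le N_{ij}(I)$ be the number of stored scale-$j$ marks of $i$ in $I$, and put
\[
\widehat f_i=\max_j\ (1-\gamma)\tau_j\max\{N'_{ij}-1,0\}.
\]
Assume $\calE$, which covers all windows at once. Lemma~\ref{lem:marks}(1) gives $\widehat f_i\le f_i$. Suppose that $\tau_j>T_k(f)$ and that all scale-$j$ marks of $i$ in $I$ are stored. Then Lemma~\ref{lem:marks}(2) gives
\begin{equation}\label{eq:cont}
\widehat f_i\ge\frac{1-\gamma}{1+\gamma}(f_i-15\tau_j)-\tau_j\ge(1-2\gamma)f_i-16\tau_j .
\end{equation}

For the version with $H_k$, store marks as in Algorithm~\ref{alg}, and take the least $j$ with $\tau_j>T_k(f)+H_k(f)$. By Lemma~\ref{lem:marks}(3), inequality \eqref{eq:cont} applies. It gives $\widehat f_i\ge(1-2\gamma)f_i-32(T_k(f)+H_k(f))-16\tau$.

For the version without $H_k$, let each scale store the last $\lceil3/\gamma\rceil$ marks of each of the $2B$ items most recently marked at that scale. This takes $O(\gamma^{-1}k\log^2m)$ bits and $O(\log m)$ operations per mark. Take the least $j$ with $\tau_j>\max\{T_k(f),\gamma f_i\}$. By Lemma~\ref{lem:marks}(2), at most $2B$ items have a scale-$j$ mark in $I$, so no item has been evicted from this scale after receiving such a mark. By Lemma~\ref{lem:marks}(1), $N_{ij}(I)\le1+2/\gamma\le3/\gamma$. So \eqref{eq:cont} applies, and it gives $\widehat f_i\ge(1-34\gamma)f_i-32T_k(f)-16\tau$.

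In both versions, run the algorithm with $\gamma/34$ and $4096k$, and apply Fact~\ref{fact:tail}(3). The remaining resource bounds are those of Lemma~\ref{lem:cost}.
\end{proof}

\begin{corollary}\label{cor:cont}
Each of the following can be achieved by an algorithm that is $\eps$-DP under continual release, with probability at least $1-m^{-c}$, using $O(\alpha^{-2}\log^2m)$ bits and $O(\log m)$ amortized operations per update.
\begin{enumerate}
\item Part 2 of Theorem~\ref{thm:main} holds at all times, for all windows with $\eps\ge C\log m/(\alpha L_2(f))$.
\item Parts 2 and 3 hold at all times, for all windows with $\eps\ge C\log m/(\alpha^2L_2(f))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $k=\lceil(32/\alpha)^2\rceil$. Combine Theorem~\ref{thm:cont} with Lemma~\ref{lem:norm}, and use the cutoff $\frac34\alpha\widehat L$ as in the proof of Theorem~\ref{thm:main}. For (1), use the version without $H_k$ and $\gamma=1/16$. Then $\widehat f_i\le f_i$ for all $i$, and $\widehat f_i\ge\frac78\alpha L_2(f)$ for every heavy hitter. For (2), use the version with $H_k$ and $\gamma=\alpha/32$. Since $f_i\le L_2(f)$, every estimate is then within $\frac\alpha8L_2(f)$ of the true frequency.
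\end{proof}

\end{document}
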